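# How Feedback Helps Bonuses: Reports, Warnings, and the Limits of Binary Contracts for Annotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that audits $n$ of an annotator's labels and pays a pass/fail bonus falls short of the first-best by $\Theta(1/\sqrt{n\log n})$, against $\Theta(1/n)$ for a linear contract (Liu et al., 2025a). That comparison keeps the audit results hidden until the work is finished. We determine how far the binary rate can be improved, with the same audits and still only two wages, when the company may send feedback along the way. With $R$ reports at dates fixed in advance, the optimal gap is $\Theta(n^{-(R+1)/(R+2)}(\log n)^{-1/(R+2)})$. With $R$ messages whose dates may depend on the audits, it is $\Theta((n\log n)^{-1+2^{-(R+1)}})$, and a rule of warnings and probation attains it. With unrestricted feedback, it is asymptotic to an explicit multiple of $\log n/(\mathcal I n)$, where $\mathcal I$ is the Fisher information of one audit. Feedback therefore removes the whole polynomial disadvantage of binary contracts, and no feedback policy removes the last logarithm. The lower bounds cover all randomized, history-dependent tests and messages. The upper bounds hold for every best response of a fully adaptive annotator.

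## 1 Introduction

Preference labels for aligning language models come from annotators whose care cannot be observed. A company can audit some of the labels, by comparison with an expert or by repeating a question, and tie pay to the results. Liu et al. (2025a) measure the cost of doing so by the gap between the company's payoff and its payoff under observable quality. For continuous quality and $n$ audits, they show that the best binary contract has gap $\Theta(1/\sqrt{n\log n})$. Linear contracts reach $\Theta(1/n)$, the best possible order.

In their model the annotator acts once and hears nothing until payment. An annotation job, however, takes time, and early audit results are available while later labels are still being produced. We ask how much of the binary contract's loss is due to having two wages, and how much is due to this silence.

One might expect disclosure to hurt, because an annotator who knows that he is ahead will relax. It turns out to help. The risk premium of a binary contract is *linear* in the probability of losing the bonus, while a small change in effort has only a *quadratic* cost in surplus. Feedback lets the annotator make up a shortfall by working harder instead of gambling on the bonus. We find the optimal gap under three kinds of feedback.

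| Feedback | Optimal gap of binary contracts | Source |
|---|---|---|
| None | $\Theta\big((n\log n)^{-1/2}\big)$ | Liu et al. (2025a) |
| $R$ scheduled reports | $\Theta\big(n^{-\frac{R+1}{R+2}}(\log n)^{-\frac1{R+2}}\big)$ | Theorem 3.1 |
| $R$ triggered messages | $\Theta\big((n\log n)^{-1+2^{-(R+1)}}\big)$ | Theorem 3.2 |
| Unrestricted | $\Theta(\log n/n)$, with the exact constant | Theorem 3.3 |

One scheduled report thus raises the exponent from $1/2$ to $2/3$. The option of sending one warning raises it to $3/4$. Two warnings, as in a "three strikes" rule, raise it to $7/8$, which would take six scheduled reports.

The lower bounds rest on one consequence of incentive compatibility: the noise in each audit must be passed on to the annotator, through either his pay or his later effort. For the upper bounds, we design contracts under which the annotator's own objective controls the company's loss. It is then enough to exhibit one good strategy, and we never need to solve his nonconcave control problem.

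### 1.1 Related literature

**Contracts with rich monitoring.** Frick et al. (2023) show that binary contracts converge exponentially fast when there are finitely many actions. Liu et al. (2025a) treat continuous quality, and Liu et al. (2025b) extend the binary rate beyond Bernoulli audits. We use the model and benchmark of Liu et al. (2025a). The case $R=0$ of Theorem 3.1 is their rate, and we know of no faster rate for two-wage contracts in this setting.

**Performance feedback.** Holmström and Milgrom (1987) argue for linear pay on the ground that an agent who sees his progress can exploit nonlinear schemes. Abreu et al. (1991) and Fuchs (2007) show the value of delaying or withholding information. Testing performance in blocks goes back to Radner (1985). Sugaya and Wolitzky (2025) compare convergence rates under public and privately observed signals in discounted games. Our use of martingale concentration to limit the incentive carried by a rare event is in the spirit of their work. Ely et al. (2025) design feedback and rewards jointly.

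The closest economic argument is that of Cetemen et al. (2026). For a risk-neutral agent with binary effort and capped pay, they show that one interim review lets future work substitute for money, and that random timing can help. They characterize the optimal review. We quantify the same substitution through matching rates, for every fixed number of messages and for unrestricted feedback.

**Re-solving controls.** The strategies we use for comparison in Theorems 3.1 and 3.3 are versions of the re-solving controls of dynamic pricing. Jasin (2014) proves that these lose $O(\log n)$ against a fluid benchmark, even with infrequent updates. Wang and Wang (2022) prove a matching lower bound. Their logarithm comes from a given inventory constraint. Our lower bounds need a different argument, because the company may choose any test and any information policy.

## 2 Problem Setup

### 2.1 Annotator model

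The job is divided into $n$ equal batches. In period $t$ the annotator labels one batch at quality $\eta_t\in[0,1]$, and the company audits one of its labels. Given the past, the outcome $A_t\in\{0,1\}$ satisfies
$$\mathbb P(A_t=1)=p_t:=\frac{1+c\eta_t}{2},\qquad c\in(0,1].$$
This covers both the expert-based and the self-consistency audits of Liu et al. (2025a). A wage $w\in[\underline w,\overline w]$ is paid at the end. The annotator and the company receive, respectively,
$$G(w)-\frac1n\sum_tE(\eta_t)\qquad\text{and}\qquad \mu\Big(\frac1n\sum_t\eta_t\Big)-w .$$
The annotator's outside option is $U_0$. For constant quality these are the payoffs of the static model.

**Assumption 2.1.** The functions $G,E,\mu$ are increasing and twice continuously differentiable, with $G'>0$, $G''<0$, $E''>0$ and $\mu''\le0$. The set $U_0+E([0,1])$ lies in the interior of $G([\underline w,\overline w])$. The maximizer $\eta^*$ in
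$$\mathcal C:=\max_{\eta\in[0,1]}\ \mu(\eta)-G^{-1}(U_0+E(\eta))$$
lies in $(0,1)$.

These are the conditions of Liu et al. (2025a), except that they allow $E''=0$. The first-best value is still $\mathcal C$ when quality may vary over time (Lemma A.1). We write
$$w^*=G^{-1}(U_0+E(\eta^*)),\qquad p^*=\frac{1+c\eta^*}{2},\qquad \mathcal I=\frac{c^2}{1-c^2(\eta^*)^2}.$$

### 2.2 Principal-agent model with feedback

The company commits to a *mechanism*, which consists of a contract and a feedback policy. The contract maps the audits and a private random seed to a wage. It is *binary* if it takes at most two values. After each period $t<n$, the policy sends a message, possibly empty, that depends on $A_1,\dots,A_t$ and the seed.

The annotator learns about the audits only from the messages, including their absence. A *strategy* chooses each $\eta_t$ from the earlier messages and his own random seed. A mechanism and a strategy form a *feasible pair* if the strategy is a best response and gives him expected utility at least $U_0$. The *gap* of the pair is $\mathcal C$ minus the company's expected payoff.

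We consider the supremum of the company's payoff over feasible pairs with a binary contract, in three classes:

- $\mathcal C_n^{\rm sch}(R)$: nonempty messages are sent only at $R$ dates fixed in advance.
- $\mathcal C_n^{\rm trig}(R)$: at most $R$ nonempty messages are sent along every history.
- $\mathcal C_n^{\rm all}$: the feedback policy is unrestricted.

The content of a message is unrestricted in all three. All limits are as $n\to\infty$ with the primitives fixed, and Assumption 2.1 is in force throughout.

## 3 Incentivizing Annotators with Interim Feedback

### 3.1 Scheduled reports

The simplest feedback is a progress report stating how many audits have been passed so far. A *threshold contract* pays the bonus exactly when $\sum_tA_t$ reaches a fixed level.

**Theorem 3.1.** *For every fixed $R\ge0$,*
$$\mathcal C-\mathcal C_n^{\rm sch}(R)=\Theta\Big(n^{-\frac{R+1}{R+2}}(\log n)^{-\frac1{R+2}}\Big).$$
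*Moreover, $\Theta(\log n)$ scheduled reports are necessary and sufficient for a gap of $O(\log n/n)$. Both upper bounds are attained by threshold contracts with progress reports.*

The reports in our construction come late. A single report, for example, is sent when about $n^{2/3}(\log n)^{1/3}$ periods remain.

#### Proof sketch of Theorem 3.1

Losses are measured in units of $1/n$. The full proof is in Appendix A.2.

**Upper bound.** Let the reports cut the job into blocks of lengths $\ell_0\gg\dots\gg\ell_R$. Working off the noise of one block during the next costs about $\ell_{j-1}/\ell_j$. The noise of the last block falls on the bonus and costs about $\sqrt{\ell_R/\log n}$. We equalize these terms.

**Lower bound.** If the loss is $\rho$, the bonus is forfeited with probability $O(\rho/n)$. An event this rare can supply incentives for only $O(\rho^2\log n)$ audits. Every other audit must be answered by later effort. By Bessel's inequality, this costs order $1/m$ when only $m$ periods can react to the audit.

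### 3.2 Triggered warnings

A message can provide incentives even when it is not sent. If warnings are rare, the company usually keeps them for later, and each one does more work than a scheduled report.

**Theorem 3.2.** *For every fixed $R\ge1$,*
$$\mathcal C-\mathcal C_n^{\rm trig}(R)=\Theta\Big((n\log n)^{-1+2^{-(R+1)}}\Big).$$
*The upper bound is attained by Algorithm 1, which is deterministic and sends only the message "warning".*

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For a block of length $\ell$ and a *stake* $b$, let $\sigma=\sqrt{\ell p^*(1-p^*)}$ and let $x>0$ solve $b\varphi(x)=\sigma$. Define a tolerance and a rebate by
$$y(\ell,b)=\sigma x,\qquad a(\ell,b)=b\bar\Phi(x).\tag{1}$$
Also let $f_r(\ell)=(\ell\log n)^{2^{-(r+1)}}/\log n$, and let $\beta>0$ be a small constant, fixed in Appendix A.1.

> **Algorithm 1 (Warnings and probation).** Start with $r=R$ warnings available and a debt of zero.
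>
> 1. If $r=0$, or at most $n^{2^{-(R+1)}}$ periods remain, all remaining periods form the *final block*, with stake $b=\beta n$. Otherwise the next half of them, rounded up, form a *regular block*, with stake $b=\sqrt{\ell\log n}\,f_r(\ell)$. In either case $\ell$ is the length of the block.
> 2. The block has target $q=p^*+\text{debt}/\ell$ and score $B=\sum_{t\in\text{block}}(A_t-q)$. A *strike* occurs if $B<-y(\ell,b)$. Let $I$ be its indicator.
> 3. After a regular block, set the debt to $bI-a(\ell,b)$. If $I=1$, send a warning and reduce $r$ by one. Return to Step 1.
> 4. After the final block, pay the bonus unless that block had a strike or some regular block had $B<-b/4$.

A warning puts the annotator on probation by raising his next target. He can compute every target from the dates of his warnings.

#### Proof sketch of Theorem 3.2

The full proof is in Appendix A.3.

**Upper bound.** With $r$ warnings left, a strike has probability about $1/(f_r\log n)$. Probation then costs about $f_r$ in expectation. Continuing with one warning fewer costs the same, because $f_{r-1}=f_r^2\log n$.

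**Lower bound.** Effort between two messages can be rewarded only through the bonus or through effort after the later message. This bounds the expected time after message $j$ in terms of the square root of the expected time after message $j+1$. We iterate the bound.

### 3.3 Unrestricted feedback

We now identify the limit of what feedback can do for a binary contract.

**Theorem 3.3.** *We have*
$$\mathcal C-\mathcal C_n^{\rm all}=(1+o(1))\,\frac{E''(\eta^*)}{2G'(w^*)}\cdot\frac{\log n}{\mathcal I\,n}.$$
*This is attained by disclosing every audit at once and withholding the bonus with probability proportional to the shortfall $(np^*-\sum_tA_t)^+$, capped at one.*

Hiding or garbling results therefore gains nothing to leading order. The constant does not involve $G''$, because almost all of the loss now comes from uneven effort rather than risky pay. The gap also scales as $\mathcal I^{-1}$, compared with $\mathcal I^{-1/2}$ without feedback. A more informative audit thus yields a larger proportional gain once its results are disclosed.

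#### Proof sketch of Theorem 3.3

At most $n-s$ periods can react to audit $s$. Spreading its noise evenly over them is cheapest, and the total cost is proportional to $\sum_{s<n}1/(n-s)\sim\log n$. The bonus can take over only polylogarithmically many terms of this sum. Appendix A.4 proves both directions.

### 3.4 Relation to linear contracts

Allowing feedback and varying quality does not change the benchmark rate for general contracts.

**Proposition 3.4.** *Every feasible pair, with any contract and any feedback, has gap $\Omega(1/n)$. For large $n$, every pure best response to a linear contract without feedback has constant quality.*

Linear contracts without feedback thus have the same value as in the static model. Whenever the $\Theta(1/n)$ theorem of Liu et al. (2025a) applies, they remain rate-optimal, and restricting pay to two wages costs exactly a factor of order $\log n$.

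## 4 Conclusion

The polynomial gap between binary and linear contracts comes from the absence of feedback. Each scheduled report recovers part of it, each triggered warning halves the remaining exponent, and a logarithmic factor survives every policy.

The results are asymptotic. They assume that the company can commit, knows the annotator's preferences, and controls his information about the audits. We leave open how many triggered messages are needed for the rate $\log n/n$. Inequality (12) and Theorem 3.1 place the answer between $(1-o(1))\log_2\log n$ and $\log_2 n$.

## A Proofs

### A.1 Notation and common lemmas

Throughout, $n$ is large, and $C,c_0>0$ are constants that depend on the primitives and may change from line to line. In the upper bounds for fixed $R$ they may also depend on $R$. We write $x^\pm=\max\{\pm x,0\}$.

We measure effort by $p\in[\frac12,\frac{1+c}2]$ and write $e(p)=E(\eta)$, $\tilde\mu(p)=\mu(\eta)$, $v(p)=p(1-p)$ and $h=G^{-1}$. Let $u^*=U_0+e(p^*)$, and define the positive constants
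$$v=v(p^*),\qquad\lambda=e'(p^*),\qquad\Delta^*=e(p^*)-e(\tfrac12),\qquad\kappa=\frac{v\,e''(p^*)}2=\frac{E''(\eta^*)}{2\mathcal I}.$$
The distortion of effort is measured by
$$D(p)=e(p)-e(p^*)-\lambda(p-p^*),\qquad\mathcal D=\sum_t\mathbb E D(p_t),\qquad d_t=e(p_t)-e(p^*).$$
Since $E''>0$, we have $D(p)\asymp(p-p^*)^2$ and $d_t^2\le CD(p_t)$. Put
$$\bar p=\frac1n\sum_tp_t,\qquad Z_t=\sum_{s\le t}(A_s-p^*),\qquad N_t=\sum_{s\le t}(A_s-p_s).$$
Let $\mathcal F_t$ be generated by both seeds and $A_1,\dots,A_t$, so that $N_t$ is a martingale. Let $U=G(w)$. For a binary contract write $U=\bar u-\Delta\mathbf 1_F$, where $\Delta\ge0$ and $F$ is the event of forfeiting the bonus. Let $P=\mathbb P(F)$.

**Lemma A.1 (Decomposition).** *For any mechanism and strategy, let* rent *be the annotator's expected utility minus $U_0$. Then*
$$\mathrm{gap}=h'(u^*)\Big(\mathrm{rent}+\frac{\mathcal D}n\Big)+\mathbb EJ_h(U)+\mathbb EJ_\mu(\bar p),\tag{2}$$
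*where $J_h(u)\asymp(u-u^*)^2$ and $0\le J_\mu(p)\le C(p-p^*)^2$. For a feasible pair put $\rho=1+n\cdot\mathrm{gap}$. Then $\mathcal D\le C\rho$, and if the contract is binary, $n\Delta P\le C\rho$.*

*Proof.* Let $J_h$ and $J_\mu$ be the first-order Taylor remainders of $h$ at $u^*$ and of $-\tilde\mu$ at $p^*$. Their bounds follow from Assumption 2.1. We have
$$\mathbb EU-u^*=\mathrm{rent}+\lambda\,\mathbb E(\bar p-p^*)+\mathcal D/n.$$
The terms in $\mathbb E(\bar p-p^*)$ cancel from the gap because $\tilde\mu'(p^*)=h'(u^*)\lambda$. This gives (2) and the bound on $\mathcal D$.

Under a binary contract, zero effort earns at least $\bar u-\Delta-e(\frac12)$. Incentive compatibility therefore gives
$$\Delta(1-P)\ge\Delta^*+\frac1n\sum_t\mathbb Ed_t\ge\Delta^*-C\sqrt{\mathrm{gap}}.$$
If the right side is at least $\Delta^*/2$, then $\Delta P\cdot\Delta^*/2\le\operatorname{Var}U\le C\,\mathrm{gap}$. Otherwise the gap exceeds a positive constant, and the claim holds because $\Delta$ is bounded. ∎

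#### Tools for the lower bounds

Fix $\delta>0$ such that $[p^*-2\delta,p^*+2\delta]$ lies in the effort range. We vary $\delta$ only in Appendix A.4. The symbol $o_\delta(1)$ denotes a quantity that is independent of $n$ and vanishes as $\delta\to0$. Put
$$\chi_s=\mathbf 1\{|p_s-p^*|\le\delta\},\qquad\xi_s=\chi_s(A_s-p_s),\qquad\mathcal D_\delta=\sum_t\mathbb E[\chi_tD(p_t)].$$
The $\xi_s$ are martingale differences. Let $Y=n(U-u)-\sum_td_t$ for any constant $u$. For binary contracts we take $u=\bar u$, so that $Y=-n\Delta\mathbf 1_F-\sum_td_t$.

**Lemma A.2 (First-order condition).** *At a best response, for every event $H$ known to the annotator at the start of period $s$,*
$$\mathbb E[Y\xi_s\mathbf 1_H]=\mathbb E[\mathbf 1_H\,\chi_sv(p_s)e'(p_s)].$$
*Moreover, $|\chi_sv(p_s)e'(p_s)-v\lambda|\le C_\delta|p_s-p^*|$.*

*Proof.* Replace $p_s$ by $p_s+zg$, where $g=\mathbf 1_H\chi_sv(p_s)$, and keep the decision rules of all other periods. This is allowed for small $z$ of either sign. On the space of seeds and audits, the new law has density $1+z\mathbf 1_H\xi_s$ with respect to the old one. The wage and the other efforts are unchanged as functions on that space. Up to a constant, $n$ times the new payoff is
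$$\mathbb E\big[(1+z\mathbf 1_H\xi_s)\big(Y-e(p_s+zg)+e(p_s)\big)\big].$$
Its derivative at $z=0$ must vanish. The last claim follows from Lipschitz continuity when $\chi_s=1$, and from $|p_s-p^*|>\delta$ otherwise. ∎

**Lemma A.3 (Harmonic bound).** *Consider a feasible pair with a binary contract. Suppose there are numbers $m(s)$ such that $p_t$ is $\mathcal F_{s-1}$-measurable for all $t\le n-m(s)$. Let $M=\rho^2\log n$. Then $\#\{s:m(s)=0\}\le C_\delta M$, and*
$$\Big(\sum_{s=1}^n\frac1{m(s)+M}\Big)^{1/2}\le(1+o_\delta(1))\sqrt{\mathcal D_\delta/\kappa}+C_\delta.\tag{3}$$

*Proof.* Write $-Y=\sum_t\chi_td_t+X$, where $X=n\Delta\mathbf 1_F+\sum_t(1-\chi_t)d_t$. Then $|X|\le Cn$, and Lemma A.1 gives $\mathbb E|X|\le C_\delta\rho$. Let $g_{st}=-\mathbb E[\chi_td_t\xi_s]$, which vanishes for $t\le n-m(s)$. Lemma A.2 gives
$$v\lambda=\sum_{t>n-m(s)}g_{st}+\psi_s,\qquad|\psi_s|\le|\mathbb E[X\xi_s]|+C_\delta\mathbb E|p_s-p^*|.\tag{4}$$
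Apply Lemma A.6 with an arbitrary deterministic unit vector of weights. It shows that $(\mathbb E[X\xi_s])_s$ has Euclidean norm at most $C_\delta\rho\sqrt{\log n}$. Also $\sum_s(\mathbb E|p_s-p^*|)^2\le C\rho$. Hence $\sum_s\psi_s^2\le C_\delta M$. The first claim follows because $\psi_s=v\lambda$ when $m(s)=0$.

Divide the identity in (4) by $\sqrt{m(s)+M}$ and take Euclidean norms in $s$. By Cauchy–Schwarz in $t$,
$$v\lambda\Big(\sum_s\frac1{m(s)+M}\Big)^{1/2}\le\Big(\sum_{s,t}g_{st}^2\Big)^{1/2}+C_\delta.$$
The $\xi_s$ are orthogonal and satisfy $\mathbb E\xi_s^2\le(1+o_\delta(1))v$. Bessel's inequality and Taylor expansion at $p^*$ give
$$\sum_sg_{st}^2\le(1+o_\delta(1))\,v\,\mathbb E[\chi_td_t^2]\le(1+o_\delta(1))\frac{(v\lambda)^2}{\kappa}\,\mathbb E[\chi_tD(p_t)].$$
Summing over $t$ proves (3). ∎

#### Tools for the upper bounds

All our constructions use $\Delta=\Delta^*+\epsilon$. Here $\epsilon>0$ is fixed so that $u^*-\Delta=U_0+E(0)-\epsilon$ is interior to $G([\underline w,\overline w])$. We set $\beta=\min\{1,\epsilon/(8\lambda)\}$. Given the feedback policy and the event $F$, the annotator minimizes
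$$K:=n\Delta P+\sum_t\mathbb Ed_t=n\Delta P+\lambda\,\mathbb EZ_n+\mathcal D.$$
Our policies use finitely many messages, so a minimizer exists by compactness. We set $\bar u=u^*+\min K/n$, which makes the rent zero.

**Lemma A.4.** *If a best response satisfies $nP+\mathcal D=o(n)$, then the resulting pair is feasible for large $n$, and*
$$\mathrm{gap}\le h'(u^*)\frac{\mathcal D}n+C\Big(P+\frac{K^2}{n^2}+\mathbb E(\bar p-p^*)^2\Big)\le C\,\frac{nP+\mathcal D}n.\tag{5}$$

*Proof.* We have $|K|\le n\Delta P+C\sqrt{n\mathcal D}=o(n)$, so both wages are admissible. Now use (2), the identity $U-u^*=K/n-\Delta\mathbf 1_F$, and $\mathbb E(\bar p-p^*)^2\le C\mathcal D/n$. ∎

The next lemma controls all deviations, including giving up on the bonus. Let $D^\circ=\min\{D,\epsilon/4\}$ and $\mathcal D^\circ=\sum_t\mathbb ED^\circ(p_t)$. Since $D$ is bounded, $D^\circ\ge\alpha D$ for a constant $\alpha\in(0,1]$.

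**Lemma A.5 (Alignment).** *Fix any strategy. Let $H$ be an event and $\Gamma$ a random variable with $|\Gamma|\le Cn$. Suppose that*

*(a) $\Gamma\le Z_n$ outside $H$, and*

*(b) $\Gamma-Z_n\le\sum_t(p^*-p_t)^++\epsilon n/(4\lambda)$ whenever $\max_t|N_t|\le n^{2/3}$.*

*Then*
$$n\Delta\,\mathbb P(H)+\lambda\,\mathbb EZ_n+\mathcal D\ \ge\ \tfrac\epsilon2\,n\,\mathbb P(H)+\mathcal D^\circ+\lambda\,\mathbb E\Gamma-1.$$

*Proof.* For $p\le p^*$ we have $\lambda(p^*-p)-D(p)=e(p^*)-e(p)\le\Delta^*$. So for every $p$,
$$\lambda(p^*-p)^+\le\Delta^*+\epsilon/4+(D-D^\circ)(p).$$
Let $T=n\Delta\mathbf 1_H+\lambda(Z_n-\Gamma)+\sum_t(D-D^\circ)(p_t)$. By (a), $T\ge0$ outside $H$. By (b), $T\ge\epsilon n/2$ on $H$, unless $\max_t|N_t|>n^{2/3}$. That exception has probability at most $n^{-2}$ by Azuma's inequality, and $|T|\le Cn$. Take expectations. ∎

To check (b) we will use
$$Z_n^-\le\sum_t(p^*-p_t)^++|N_n|.\tag{6}$$

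### A.2 Proof of Theorem 3.1

**Part I: Upper bound.** Cut the periods into blocks $0,\dots,R$ of lengths $\ell_0,\dots,\ell_R$. Block $j$ starts after period $t_j$, with $t_0=0$. The company reports $Z_{t_j}$ for $1\le j\le R$, and $F=\{Z_n<-y\}$.

Consider the following *catch-up strategy*. In block $j$ it plays the constant effort $p^*-Z_{t_j}/\ell_j$. If a report ever shows $|Z_{t_j}|>\sqrt{2\ell_{j-1}\log n}$, it aborts and plays $p^*$ from then on. We check below that its efforts are admissible.

If it has not aborted by the start of block $j$, then $Z$ at the end of that block is conditionally a centered binomial with $\ell_j$ trials. By Hoeffding's inequality it aborts with probability at most $2Rn^{-4}$. Consequently this strategy has
$$|\mathbb EZ_n|\le1,\qquad\mathcal D\le C\sum_{j=1}^R\ell_{j-1}/\ell_j.\tag{7}$$

*Fixed $R$.* Let $\theta=(n/\log n)^{1/(R+2)}$. Take $\ell_j=\lfloor n\theta^{-j}\rfloor$ for $j\ge1$, and give the other periods to block 0. Then $\ell_{j-1}/\ell_j\asymp\theta$ and $\ell_R\asymp\theta^2\log n$. With $b=\beta n$, take $y=y(\ell_R,b)$ and $a=a(\ell_R,b)$ from (1). Lemma A.7 applies to the last block with $\gamma=1/(R+3)$.

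The catch-up efforts are within $C\theta^{-1/2}\le1/\log n$ of $p^*$, so they are admissible. Lemma A.7(ii), applied conditionally on $\mathcal F_{t_R}$ when the strategy has not aborted, gives $P\le C\theta/n$. With (7), this shows $\min K\le C\theta$.

Now take any strategy, and let $\Gamma=\max\{Z_n,-b/4\}+b\mathbf 1_F-a$. Outside $F$ we have $\Gamma=Z_n-a$. Always $\Gamma-Z_n\le Z_n^-+\beta n$. By (6), Lemma A.5 applies with $H=F$.

Given $\mathcal F_{t_R}$, the efforts in the last block are fixed and its audits are independent. Lemma A.7(i) and Jensen's inequality give $\mathbb E\Gamma\ge-C(\log^2n+\sqrt{\mathcal D\log n})$. Absorbing the square root into $\mathcal D^\circ\ge\alpha\mathcal D$, we get
$$K\ge c_0(nP+\mathcal D)-C\log^2n.$$
Every best response therefore has $nP+\mathcal D\le C\theta$. By Lemma A.4 its gap is $O(\theta/n)$, as claimed.

*Logarithmically many reports.* Let $\ell=\lceil16\delta^{-2}\log n\rceil$, and let $R\le\log_2n$ be the largest integer with $2^{R+1}\ell\le n$. Take $\ell_j=2^{R-j}\ell$ for $j\ge1$, and give the other periods to block 0. Then $\ell_{j-1}/\ell_j\le8$, and the catch-up efforts are within $\delta$ of $p^*$.

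Take $y=\sqrt{2\ell\log n}=O(\log n)$. The catch-up strategy has $P\le n^{-2}$ by Hoeffding's inequality, so $\min K\le C\log n$. Lemma A.5 with $H=F$ and $\Gamma=-y$ gives $K\ge c_0(nP+\mathcal D)-C\log n$ for every strategy. Lemma A.4 now gives a gap of $O(\log n/n)$.

**Part II: Lower bound.** Take a feasible pair with message dates $t_1<\dots<t_R$. Put $t_0=0$ and $m_j=n-t_j$. Lemma A.3 applies with $m(s)=m_j$ for $t_{j-1}<s\le t_j$, and with $m(s)=0$ for $s>t_R$. It gives
$$m_R\le CM,\qquad\sum_{j=1}^R\Big(\frac{m_{j-1}+M}{m_j+M}-1\Big)\le C\rho.$$
The product of the $R$ ratios is $(n+M)/(m_R+M)$. By the inequality of arithmetic and geometric means,
$$n\le C\rho^2\log n\,(1+C\rho/R)^R,\tag{8}$$
where $C$ is independent of $R$ and the last factor is 1 if $R=0$.

For fixed $R$, this says $\rho=\Omega((n/\log n)^{1/(R+2)})$, which is the claimed bound. If $\rho=O(\log n)$ and $R=o(\log n)$ along a subsequence, then the right side of (8) is $n^{o(1)}$, a contradiction. ∎

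### A.3 Proof of Theorem 3.2

**Part I: Upper bound.** Number the regular blocks of Algorithm 1 by $1,\dots,k$ and the final block by $k+1$. Here $k\le\log_2n$ is random. Subscripts $i$ refer to block $i$, and $\gamma_0=2^{-(R+1)}$.

Consecutive blocks have comparable lengths, the regular lengths decay geometrically, and every length is at least $n^{\gamma_0}/3$. Lemma A.7 therefore applies to every block with $\gamma=\gamma_0^2/2$. Regular stakes satisfy $b_i\le\ell_i^{3/4}$, so
$$|q_i-p^*|\le1/\log n,\qquad\sum_i\ell_i|q_i-p^*|\le Cn^{3/4}.\tag{9}$$
No message is sent within a block. Under any strategy, a block's parameters and efforts are thus determined at its start, and we may apply Lemma A.7 conditionally on that history.

*Step 1. The annotator's objective controls the gap.* Let
$$\Gamma=\sum_{i\le k+1}\big(\max\{B_i,-b_i/4\}+b_iI_i-a_i\big).$$
The rule for targets gives $Z_n=\sum_{i\le k+1}B_i+\sum_{i\le k}(b_iI_i-a_i)$. Hence
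$$\Gamma-Z_n=\sum_{i\le k+1}(B_i+b_i/4)^-+\beta nI_{k+1}-a_{k+1}.\tag{10}$$
Outside $F$ this equals $-a_{k+1}\le0$. In general,
$$(B_i+b_i/4)^-\le\sum_{t\in\text{block }i}(p^*-p_t)^++2\max_t|N_t|+\ell_i|q_i-p^*|.$$
By (9) and the choice of $\beta$, Lemma A.5 applies with $H=F$. Summing Lemma A.7(i) over the blocks and using Cauchy–Schwarz gives $\mathbb E\Gamma\ge-C(\log^3n+\sqrt{\mathcal D}\log n)$. So every strategy satisfies
$$K\ge c_0(nP+\mathcal D)-C\log^3n.\tag{11}$$

*Step 2. The cost of meeting the targets.* Consider the strategy that plays $q_i$ throughout block $i$. Each $B_i$ is conditionally centered, so (9) lets us use Lemma A.7(ii). Since $Z_n\le\Gamma+a_{k+1}$ by (10), and $f_0(\ell)=\sqrt{\ell/\log n}$, we obtain
$$\mathbb EZ_n\le C\big(\log^3n+\mathcal D+\mathbb Ef_0(\ell_{k+1})\big),\qquad nP\le C\,\mathbb Ef_0(\ell_{k+1})+1.$$
A regular block begun with $r$ warnings available has conditional strike probability at most $C/(f_r(\ell_i)\log n)$. The distortion in the next block is at most $C(b_i^2I_i+a_i^2)/\ell_{i+1}$, whose conditional mean is at most $Cf_r(\ell_i)$.

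For $r\ge1$, let $W_r$ be the expected sum of $f_r(\ell_i)$ over regular blocks begun with $r$ warnings available. Let $W_0$ be the expectation of $f_0(\ell_{k+1})$ times the indicator that all warnings were used. If some warning is unused, then $f_0(\ell_{k+1})\le n^{\gamma_0/2}\le f_R(n)$. Thus
$$K\le C\Big(f_R(n)+\sum_{r=0}^RW_r\Big).$$

*Step 3. The recursion.* Geometric decay gives $W_R\le Cf_R(n)$. The blocks counted in $W_{r-1}$ all follow a strike in one block $i$ counted in $W_r$, and their values of $f_{r-1}$ sum to at most $Cf_{r-1}(\ell_i)$. Multiply by the strike probability and use $f_{r-1}=f_r^2\log n$. This gives $W_{r-1}\le CW_r$.

Hence $\min K\le Cf_R(n)$. By (11) and Lemma A.4, every best response has gap at most $Cf_R(n)/n=C(n\log n)^{-1+2^{-(R+1)}}$.

**Part II: Lower bound.** Take a feasible pair with at most $R$ nonempty messages. Let $\nu_t$ count the nonempty messages sent before period $t$, and put $L_j=\sum_t\mathbb P(\nu_t\ge j)$. Then $L_0=n$ and $L_{R+1}=0$.

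Fix $0\le j\le R$. Let $\tau$ be the period after which the $j$th nonempty message is sent, with $\tau=0$ if $j=0$ and $\tau=n$ if there is no such message. Put $S=\sum_s\mathbf 1\{\nu_s=j\}\xi_s$. Only periods $s>\tau$ contribute, so $\mathbb E[S\mid\mathcal F_\tau]=0$. Lemmas A.1 and A.2 give
$$\mathbb E[YS]\ge c_0\sum_s\mathbb P(\nu_s=j,\ \chi_s=1)\ge c_0(L_j-L_{j+1}-C\rho).$$

Let $\tilde d_t$ be the value that $d_t$ would take if all messages after $\tau$ were empty. It is $\mathcal F_\tau$-measurable and equals $d_t$ on $\{\nu_t\le j\}$. Put
$$\pi_t=\mathbb P(\nu_t>j\mid\mathcal F_\tau),\qquad\hat d_t=\tilde d_t\mathbf 1\{\pi_t\le\tfrac12\}.$$
Then
$$\mathbb E\hat d_t^2\le2\mathbb E[\tilde d_t^2(1-\pi_t)]\le2\mathbb Ed_t^2,\qquad\mathbb P(\hat d_t\ne d_t)\le3\mathbb P(\nu_t>j),$$
where the second bound uses Markov's inequality for $\pi_t$. By Cauchy–Schwarz, $\sum_t\mathbb E|d_t-\hat d_t|\le C\sqrt{\rho L_{j+1}}$.

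Let $X=Y+\sum_t\hat d_t$. The added terms are $\mathcal F_\tau$-measurable, so $\mathbb E[YS]=\mathbb E[XS]$. Lemma A.6, applied to $S/\sqrt n$, gives
$$\mathbb E[YS]\le C\sqrt{n\log n}\,\big(\rho+\sqrt{\rho L_{j+1}}\big).$$
Combine the two bounds on $\mathbb E[YS]$, and use $L_{j+1}\le\sqrt{n\rho L_{j+1}}$. With $\Lambda=Cn\log n$, we get
$$L_j/\rho\le\sqrt\Lambda\,\max\big\{1,\sqrt{L_{j+1}/\rho}\big\}.$$
Backward induction from $L_{R+1}=0$ yields
$$n/\rho\le(Cn\log n)^{1-2^{-(R+1)}},\tag{12}$$
with $C$ independent of $R$. For fixed $R$ this is the claimed bound. ∎

### A.4 Proof of Theorem 3.3

The claimed gap is $(1+o(1))h'(u^*)\kappa\log n/n$.

**Part I: Lower bound.** We may assume $\rho\le\log^2n$. Under any feedback policy, Lemma A.3 applies with $m(s)=n-s$. Since $M\le\log^5n$,
$$\sum_s\frac1{n-s+M}\ge\log\frac nM=(1-o(1))\log n.$$
So for every small fixed $\delta$, uniformly over these feasible pairs,
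$$\mathcal D_\delta\ge(1-o_\delta(1)-o(1))\,\kappa\log n.\tag{13}$$
By (2), the gap is at least $h'(u^*)\mathcal D_\delta/n$. Let $n\to\infty$ and then $\delta\to0$.

**Part II: Upper bound.** Disclose every audit. At the end, use an independent lottery to withhold the bonus with probability $\min\{1,2\lambda Z_n^-/(n\Delta)\}$. In particular, $n\Delta P\le2\lambda\mathbb E|Z_n|$.

*Step 1. A bound for every strategy.* Let $H=\{2\lambda Z_n^-\ge n\Delta\}$, so that
$$n\Delta P=n\Delta\mathbb P(H)+2\lambda\mathbb E[Z_n^-\mathbf 1_{H^c}].$$
By (6), Lemma A.5 applies with $\Gamma=Z_n\mathbf 1_{H^c}$. Since $Z_n+2Z_n^-=|Z_n|\le n$,
$$K\ge\tfrac\epsilon2n\mathbb P(H)+\lambda\mathbb E[|Z_n|\mathbf 1_{H^c}]+\mathcal D^\circ-1\ge c_0\mathbb E|Z_n|+\mathcal D^\circ-1.\tag{14}$$

*Step 2. The re-solving strategy.* Let $\zeta_t=Z_t/(n-t)$ for $t<n$. Let $\tau$ be the first $t$ with $|\zeta_t|>\delta$, or $n-1$ if there is none. Play $p_t=p^*-\zeta_{t-1}$ for $t\le\tau$, and $p^*$ afterwards. For $t\le\tau$,
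$$\zeta_t=\zeta_{t-1}+\frac{A_t-p_t}{n-t}.$$
Azuma's inequality for the stopped martingale gives $\mathbb P(n-\tau\ge m)\le2e^{-\delta^2(m-1)/2}$ for $m\ge2$. Also $|Z_n|\le3(n-\tau)$, so $\mathbb E|Z_n|\le C_\delta$. By orthogonality of the increments,
$$\mathcal D\le(1+o_\delta(1))\,\kappa\sum_{t\le n}\sum_{s<t}\frac1{(n-s)^2}\le(1+o_\delta(1))\,\kappa(1+\log n).$$
The mechanism does not depend on $\delta$. Hence $\min K\le(1+o(1))\kappa\log n$.

*Step 3. Best responses attain the constant.* By (14), any best response has $nP+\mathcal D+|K|=O(\log n)$. Lemma A.4 shows that the pair is feasible with $\rho=O(\log n)$, so (13) applies to it.

For small $\delta$ we have $\mathcal D^\circ\ge\mathcal D_\delta+\alpha(\mathcal D-\mathcal D_\delta)$. Combining this with (13), (14) and Step 2 gives
$$\alpha(\mathcal D-\mathcal D_\delta)+c_0\mathbb E|Z_n|\le(o_\delta(1)+o(1))\log n,\qquad\mathcal D_\delta\le(1+o(1))\kappa\log n.$$
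Here $\alpha$ and $c_0$ do not depend on $\delta$. It follows that $\mathcal D\le(1+o(1))\kappa\log n$ and $\mathbb E|Z_n|=o(\log n)$. Finally, $P\le C\mathbb E|Z_n|/n$ and
$$\mathbb E(\bar p-p^*)^2=\frac{\mathbb E(Z_n-N_n)^2}{n^2}\le\frac{2(\mathbb E|Z_n|+1)}n.$$
Both are $o(\log n/n)$, as is $K^2/n^2$. The first inequality in (5) completes the proof. ∎

### A.5 Proof of Proposition 3.4

The first claim adapts the Cramér–Rao argument of Liu et al. (2025a). Take $Y=n(U-u^*)-\sum_td_t$. By (2), $(\mathbb EY^2)^{1/2}\le Cn\sqrt{\mathrm{gap}}$. Summing Lemma A.2 over $s$ and applying Cauchy–Schwarz gives
$$nv\lambda-Cn\sqrt{\mathrm{gap}}\le\mathbb E\Big[Y\sum_s\xi_s\Big]\le Cn^{3/2}\sqrt{\mathrm{gap}}.$$
Hence the gap is $\Omega(1/n)$.

Under a linear contract with admissible wages, $U$ is a function of $\sum_tA_t$ with second differences $O(n^{-2})$. Fix $p_s+p_t$ and all other efforts. Then $\mathbb EU$ is affine in $p_sp_t$, with coefficient $O(n^{-2})$. Replacing $p_s$ and $p_t$ by their average changes $\mathbb EU$ by $O((p_s-p_t)^2/n^2)$ and saves at least $c_0(p_s-p_t)^2/n$ in effort. For large $n$, unequal efforts are therefore not optimal. ∎

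### A.6 Technical lemmas

**Lemma A.6.** *Let $|X|\le Cn$ and $S=\sum_s\omega_s\xi_s$. Suppose that $\omega_s$ is $\mathcal F_{s-1}$-measurable and $|\omega_s|\le\bar\omega_s$, for constants with $\sum_s\bar\omega_s^2\le1$. Then*
$$|\mathbb E[XS]|\le C\sqrt{\log n}\,(\mathbb E|X|+1).$$

*Proof.* We have $|S|\le\sqrt n$, and Azuma's inequality gives $\mathbb P(|S|>2\sqrt{\log n})\le2n^{-2}$. Split the expectation according to this event. ∎

The last lemma uses the following consequence of Feller (1943, Theorem 1). There are absolute constants $C$ and $\sigma_0$ with this property. If $T$ is a sum of independent centered variables bounded by 1 in absolute value, with standard deviation $\hat\sigma\ge\sigma_0$, then
$$\Big|\frac{\mathbb P(T>z\hat\sigma)}{\bar\Phi(z)}-1\Big|\le C\,\frac{1+z^3}{\hat\sigma}\qquad\text{for }0\le z\le\hat\sigma^{1/3}.\tag{15}$$

**Lemma A.7.** *Fix $\gamma>0$. Let $n^\gamma\le\ell\le n$, $\sigma=\sqrt{v\ell}$ and $n^\gamma\sigma\le b\le n$, and define $x,y,a$ by (1). For large $n$,*
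$$x\asymp\sqrt{\log n},\qquad y\le b/4,\qquad a\le\min\{b/12,\ C\sqrt{\ell/\log n}\}.$$
*Let $B$ be a constant plus a sum of $\ell$ independent Bernoulli variables with means $p_t$. Put*
$$Q=\sum_t(p_t-p^*)^2,\qquad\Gamma=\max\{B,-b/4\}+b\mathbf 1\{B<-y\}-a.$$
*The following hold, with constants that may depend on $\gamma$.*

*(i) Always, $\mathbb E\Gamma\ge-C(\log^2n+\sqrt{Q\log n})$.*

*(ii) If $\mathbb EB=0$ and $Q\le\ell/\log^2n$, then*
$$\mathbb E\Gamma\le C\big(\log^2n+\sqrt{Q\log n}\big),\qquad\mathbb P(B<-y)\le\frac{C\sqrt{\ell/\log n}}{b},\qquad\mathbb P(B<-b/4)\le n^{-3}.$$

*Proof.* The initial bounds follow from $\varphi(x)=\sigma/b$ and $\bar\Phi(x)\le\varphi(x)/x$. Let $\bar B=\mathbb EB$ and $\hat\sigma^2=\operatorname{Var}B$. Since $|\hat\sigma^2-\sigma^2|\le\sum_t|p_t-p^*|\le\sqrt{\ell Q}$, we have
$$|\hat\sigma-\sigma|\le\sqrt{Q/v}.\tag{16}$$

(i) Jensen's inequality gives
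$$\mathbb E\Gamma\ge\max\{\bar B,-b/4\}+b\,\mathbb P(B<-y)-a.$$
This is nonnegative if $\bar B\ge a$ or if $\mathbb P(B<-y)\ge1/3$. By Chebyshev's inequality, the latter holds when $\bar B\le-y-\sqrt\ell$. We may therefore assume $-y-\sqrt\ell<\bar B<a$. Then $\mathbb E\Gamma\ge-C\sqrt{\ell\log n}$, which proves the claim if $Q>v^2\ell/4$.

In the remaining case, (16) gives $|\hat\sigma-\sigma|\le\sigma/2$. Put $z=(\bar B+y)/\hat\sigma\le C\sqrt{\log n}$. If $z<0$, then (15) at zero, applied to $\bar B-B$, gives $\mathbb P(B<-y)\ge1/3$, and we are done.

If $z\ge0$, convexity of $\bar\Phi$ on $[0,\infty)$ gives $b\bar\Phi(z)\ge a-\sigma(z-x)$. The right side is $O(\sqrt{\ell\log n})$ in absolute value, and the relative error in (15) is $O(\log^{3/2}n/\sqrt\ell)$. Therefore
$$b\,\mathbb P(B<-y)\ge a-\sigma(z-x)-C\log^2n.$$
Since $\bar B=\sigma(z-x)+(\hat\sigma-\sigma)z$, we obtain $\mathbb E\Gamma\ge(\hat\sigma-\sigma)z-C\log^2n$. Now apply (16).

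(ii) Put $z=y/\hat\sigma$. By (16), $|z-x|\le Cx\sqrt{Q/\ell}\le C/\sqrt{\log n}$. Hence $\varphi\le C\varphi(x)$ between $x$ and $z$, and
$$b\bar\Phi(z)\le a+C\sqrt{Q\log n}\le C\sqrt{\ell/\log n}.$$
By (15),
$$b\,\mathbb P(B<-y)\le a+C\big(\log^2n+\sqrt{Q\log n}\big)\le C\sqrt{\ell/\log n}.$$
Hoeffding's inequality gives $\mathbb P(B<-b/4)\le e^{-b^2/(8\ell)}\le n^{-3}$. As $B$ is centered and $|B|\le n$, it follows that $\mathbb E\max\{B,-b/4\}\le1$. Together these prove (ii). ∎
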